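# Minimax Estimation and Variable Selection Based on Kernel Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing generalization bounds for kernel modal regression rely on capacity conditions and come without matching lower bounds. We determine the minimax excess modal risk for every Mercer kernel. If $\Gamma$ is the maximal information gain of the kernel and $\sigma_n$ solves $n\sigma^5=\Gamma(\sigma)$, then the minimax excess risk at confidence $1-\delta$ has order $\sigma_n^2+(n^{-1}\log(1/\delta))^{2/5}$. The constants depend on neither the kernel nor the dimension $p$, and regularized modal regression attains the bound. We also prove consistency of gradient-based variable selection without a self-calibration assumption. For Sobolev spaces of order $m$, the smallest squared gradient norm that permits exact selection is shown to be $n^{-2(m-1)/(5m+p)}\exp(-\Theta(\sqrt{\log n}))$.

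**Keywords:** modal regression; reproducing kernel Hilbert space; information gain; minimax rate; variable selection

**MSC:** 62G08; 62C20; 68T05

## 1. Introduction

Modal regression estimates the most likely output for each input, which makes it suitable for skewed and heavy-tailed noise. Feng et al. [1] formulated it as a learning problem under the modal regression criterion. Wang et al. [2] obtained the excess risk rate $n^{-1/7}$ for a regularized linear model. Gong et al. [3] obtained rates approaching $n^{-1/5}$ for coefficient-based kernel models with Markov observations.

Model-free variable selection looks for the nonzero partial derivatives of the target function. He et al. [4] threshold the gradient of a least-squares estimator in a reproducing kernel Hilbert space (RKHS), and [5] extends this approach to convex losses. Guo et al. [6] combined it with the non-convex modal criterion in their robust gradient-based variable selection (RGVS) method.

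For a $\mathcal C^s$ kernel in dimension $p$, Theorem 1 of [6] bounds the excess risk by $Cn^{-\zeta}\log(1/\delta)$, where
$$\zeta=\min\Big\{\frac{8-9\theta}{20},\ \frac{8-6\theta}{5(2+\theta)},\ \frac25\Big\}.$$
Here $\theta$ equals $2p/(p+2s)$, $2p/(p+2)$ or $p/s$ according as $s\le1$, $1<s\le1+p/2$ or $s>1+p/2$. This bound gives no convergence when $\theta\ge8/9$. Theorem 2 of [6] gives selection consistency under a self-calibration condition, for squared gradient norms of order $n^{-1/8}$ at best.

This paper improves both theorems and proves matching lower bounds. Table 1 compares the risk bounds. The contributions are the following.

- We characterize the minimax excess risk of **every** Mercer kernel, with no smoothness or eigenvalue condition and no logarithmic gap (Theorems 1 and 2). At fixed confidence, its order always lies between $(n^{-1}\log n)^{2/5}$ and $n^{-2/7}$, and both ends occur.
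- We show that the self-calibration condition fails in infinite dimension. We prove consistency of RGVS under a peak condition on the noise instead (Theorem 3).
- We find the selection threshold in Sobolev spaces (Theorem 4). RGVS attains its polynomial exponent, and the largest possible further gain is a factor $\exp(-\Theta(\sqrt{\log n}))$.

**Table 1.** Excess risk bounds for regularized modal regression.

| | [2] | [3] | [6] | This paper |
|---|---|---|---|---|
| Hypothesis space | linear | coefficient-based | $\mathcal C^s$ kernel | any Mercer kernel |
| Rate | $n^{-1/7}$ | up to $n^{-1/5}$ | $n^{-\zeta}$ | $\sigma_n^2$ |
| Matching lower bound | no | no | no | for each kernel |

Several tools come from earlier work. Information gain was used for kernel bandits in [7], and its order for Matérn and Gaussian kernels is determined in [8]. Ma and Scarlett [9] prove bandit lower bounds in terms of it for general kernels, up to a logarithm.

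Our upper bound combines PAC-Bayesian Gaussian perturbation [10,11] with the Kiefer–Wolfowitz argument [12], which is used for kernels in [13]. Flynn [14] relates PAC-Bayesian bounds to information gain in Gaussian process regression. Perturbing a density near its mode is a classical way to prove lower bounds [15].

Theorem 4 uses the moment matching and polynomial estimation ideas of [16,17]. In particular, Juditsky and Nemirovski [17] showed that testing one-sided constraints can be almost as hard as estimation.

Section 2 gives the setting. Section 3 proves the risk bounds and the consistency of RGVS. Section 4 determines the selection threshold, and Section 5 concludes.

## 2. Kernel Modal Regression and Information Gain

### 2.1. Estimation and Gradient-Based Selection

Let $\mathcal X\subset\mathbb R^p$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a law $\rho$ on $\mathcal X\times\mathbb R$ with input marginal $\rho_{\mathcal X}$. The conditional density $P(\cdot|x)$ of the output has a unique maximizer $f^*(x)$. Thus $f^*$ maximizes
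$$\mathcal R(f)=\int P(f(x)|x)\,d\rho_{\mathcal X}(x).$$
For a modal kernel $\phi$ and a bandwidth $\sigma$, put
$$\mathcal R^\sigma_{\mathbf z}(f)=\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big),\qquad \mathcal R^\sigma(f)=\mathbb E\,\mathcal R^\sigma_{\mathbf z}(f).$$

Let $K$ be a continuous positive semi-definite kernel with $\max_xK(x,x)=1$. Write $\mathcal H_K$ for its RKHS and $K_x=K(x,\cdot)$. The RGVS method of [6] computes
$$f_{\mathbf z}\in\arg\max_{f\in\mathcal H_K}\{\mathcal R^\sigma_{\mathbf z}(f)-\lambda\|f\|_K^2\},\qquad \hat{\mathcal S}=\{j:\|\partial_jf_{\mathbf z}\|_n^2>v_n\}.\tag{1}$$
Its target is $\mathcal S^*=\{j:\|\partial_jf^*\|_\rho>0\}$. Here $\|\cdot\|_n$ is the empirical $L^2$ norm and $\|\cdot\|_\rho$ is the $L^2(\rho_{\mathcal X})$ norm.

### 2.2. Information Gain and the Critical Bandwidth

**Definition 1.** *For a finitely supported probability measure $\nu$ on $\mathcal X$, let $T_\nu=\int K_x\otimes K_x\,d\nu(x)$. The maximal information gain is*
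$$\Gamma(\sigma)=\sup_\nu\log\det(I+\sigma^{-2}T_\nu).$$

Point masses, the bound $\operatorname{tr}T_\nu\le1$ and concavity of the logarithm give
$$\log(1+\sigma^{-2})\le\Gamma(\sigma)\le\sigma^{-2},\qquad \Gamma(\sigma)\le\Gamma(t\sigma)\le t^{-2}\Gamma(\sigma)\quad(0<t\le1).\tag{2}$$
Hence $\Gamma$ is continuous and nonincreasing, and the equation
$$n\sigma_n^5=\Gamma(\sigma_n)$$
has a unique solution, which satisfies $\sigma_n\le n^{-1/7}$. For $3e^{-n}\le\delta<1$, define
$$\sigma_{n,\delta}=\max\big\{\sigma_n,\ (n^{-1}\log(3/\delta))^{1/5}\big\}\le1.$$

We write $G_t$ for the $N(0,t^2)$ density. We will use the Donsker–Varadhan inequality
$$\int F\,dQ\le \mathrm{KL}(Q\|\pi)+\log\int e^F\,d\pi.\tag{3}$$

## 3. Minimax Generalization Bound and Selection Consistency

**Assumption 1.** *The function $\phi\in\mathcal C^4$ is an even probability density with $m_2=\int u^2\phi(u)\,du<\infty$. It and its first four derivatives are bounded and integrable.*

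This asks for more smoothness of $\phi$ than [6], but it restricts only the method. It covers the Gaussian and Logistic kernels used there. Set
$$b=\|\phi-\tfrac12\phi''\|_{L^1}+\tfrac12\|\phi^{(4)}\|_{L^1}.$$

**Assumption 2.** *Each $P(\cdot|x)$ is twice differentiable, with $|P''(\cdot|x)|\le L$.*

Since $1\ge\int_{-1}^1P(y+u|x)\,du\ge2P(y|x)-L/3$, every conditional density is bounded by $M:=1+L$.

**Assumption 3.** *$f^*\in\mathcal H_K$ and $\|f^*\|_K\le1$.*

Other radii reduce to this case by rescaling the output. Assumptions 2 and 3 are those of [6], with the smoothness of $K$ removed.

The first lemma constructs a perturbation whose variance is small at every input and whose relative entropy is controlled by $\Gamma$.

**Lemma 1.** *Let $V\subset\mathcal H_K$ be a finite-dimensional subspace and let $\tau>0$. There are a Gaussian law $\pi$ on $V$ and a centered Gaussian element $\xi$ of $V$ such that, for all $x\in\mathcal X$ and $f\in V$,*
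$$\mathbb E\,\xi(x)^2\le\tau^2/2,\qquad \mathrm{KL}(\mathrm{Law}(f+\xi)\|\pi)\le\Gamma(\tau)\big(\|f\|_K^2+\tfrac12\big).$$

**Proof.** Let $\Phi_x$ be the projection of $K_x$ onto $V$. Choose $T$ to maximize $\log\det(I+\tau^{-2}T)$ over the compact convex hull of $\{\Phi_x\otimes\Phi_x\}$, and put $A=I+\tau^{-2}T$. Since $T$ is a compression of some $T_\nu$, we have $\log\det A\le\Gamma(\tau)$. The derivative in the direction $\Phi_x\otimes\Phi_x-T$ is nonpositive, so
$$\tau^{-2}\langle\Phi_x,A^{-1}\Phi_x\rangle_K\le\operatorname{tr}(I-A^{-1})\le\log\det A\le\Gamma(\tau).$$

Take $\xi\sim N(0,A^{-1}/(2\Gamma(\tau)))$ and $\pi=N(0,I/(2\Gamma(\tau)))$. The variance bound follows from the last display. The relative entropy equals
$$\Gamma(\tau)\|f\|_K^2+\tfrac12\log\det A-\tfrac12\operatorname{tr}(I-A^{-1}),$$
which gives the second bound. □

**Lemma 2.** *Under Assumptions 1 and 2, let $\sigma_n\le\sigma\le1$. With confidence at least $1-3e^{-n\sigma^5}$,*
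$$|\mathcal R_{\mathbf z}^\sigma(f)-\mathcal R^\sigma(f)|\le b\sigma^2\big(\|f\|_K^2+M+\tfrac32\big)\qquad\text{for all }f\in\mathcal H_K.$$

**Proof.** We first treat a single Gaussian. Write $\mathbb E_{\mathbf z}$ for the sample mean. Fix $a\in\mathbb R$ and $t\in(0,1]$, and set $\tau=t\sigma$ and $\eta=t\sigma^3\le\tau$. Define
$$\Delta_{a,t}(f)=(\mathbb E_{\mathbf z}-\mathbb E)\,G_\tau(y-a\sigma-f(x)),$$
$$Z_{a,t}=\sup_{f\in\mathcal H_K}\Big\{n\eta|\Delta_{a,t}(f)|-\frac{n\eta^2M}\tau-\Gamma(\tau)\big(\|f\|_K^2+\tfrac12\big)\Big\}.$$

Take $V,\pi,\xi$ as in Lemma 1. For $w\in V$, let
$$\chi_w(x,y)=G_{\tau(x)}(y-a\sigma-w(x)),\qquad \tau(x)^2=\tau^2-\mathbb E\,\xi(x)^2\ge\tau^2/2.$$
Gaussian convolution gives the exact identity
$$\mathbb E_\xi\,\chi_{f+\xi}(x,y)=G_\tau(y-a\sigma-f(x)).$$
Also $0\le\chi_w\le1/\tau$ and $\mathbb E\chi_w\le M$, so $\operatorname{Var}\chi_w\le M/\tau$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
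$$\mathbb E\exp\{\pm n\eta(\mathbb E_{\mathbf z}-\mathbb E)\chi_w-n\eta^2M/\tau\}\le1.$$

Integrate this over $w\sim\pi$, and apply (3) with $Q=\mathrm{Law}(f+\xi)$ for each sign. It follows that the supremum defining $Z_{a,t}$, restricted to $V$, has exponential moment at most 2. Now let $V$ increase to a dense subspace of the separable space $\mathcal H_K$. Continuity in $f$ and monotone convergence give $\mathbb Ee^{Z_{a,t}}\le2$.

By (2) and $\Gamma(\sigma)\le n\sigma^5$,
$$|\Delta_{a,t}(f)|\le t^{-3}\sigma^2\Big(M+\|f\|_K^2+\frac12+\frac{Z_{a,t}^+}{n\sigma^5}\Big).\tag{4}$$

We next pass to $\phi$. The function $v\mapsto\phi*G_{\sqrt v}$ solves the heat equation, so Taylor's formula at $v=1$ yields
$$\phi=(\phi-\tfrac12\phi'')*G_1+\frac12\int_0^1t^3\,\phi^{(4)}*G_t\,dt.$$
Thus $\phi(u)=\int G_t(u-a)\,d\mu(a,t)$ for a signed measure $\mu$ with $\int t^{-3}d|\mu|=b$. Consequently
$$\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma(f)=\int\Delta_{a,t}(f)\,d\mu(a,t).$$
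By Jensen's inequality, $Z=b^{-1}\int t^{-3}Z^+_{a,t}\,d|\mu|$ satisfies $\mathbb Ee^Z\le3$. Hence $Z\le n\sigma^5$ with the stated confidence. Integrating (4) against $|\mu|$ completes the proof. □

**Theorem 1.** *Under Assumptions 1 and 2, take $\sigma_n\le\sigma\le1$ and $\lambda=2b\sigma^2$. Put $C_0=b(2M+3)+Lm_2$. With confidence at least $1-3e^{-n\sigma^5}$,*
$$\mathcal R(f)-\mathcal R(f_{\mathbf z})+b\sigma^2\|f_{\mathbf z}\|_K^2\le(3b\|f\|_K^2+C_0)\sigma^2\qquad\text{for all }f\in\mathcal H_K.\tag{5}$$
*In particular, under Assumption 3 the choice $\sigma=\sigma_{n,\delta}$ gives, with confidence at least $1-\delta$,*
$$\mathcal R(f^*)-\mathcal R(f_{\mathbf z})\le(3b+C_0)\,\sigma_{n,\delta}^2.$$

**Proof.** Taylor's formula and the symmetry of $\phi$ give $|\mathcal R^\sigma(f)-\mathcal R(f)|\le Lm_2\sigma^2/2$. On the event of Lemma 2,
$$\mathcal R(f)-\mathcal R(f_{\mathbf z})\le\mathcal R^\sigma_{\mathbf z}(f)-\mathcal R^\sigma_{\mathbf z}(f_{\mathbf z})+b\sigma^2(\|f\|_K^2+\|f_{\mathbf z}\|_K^2)+C_0\sigma^2.$$
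By (1), the empirical difference is at most $2b\sigma^2(\|f\|_K^2-\|f_{\mathbf z}\|_K^2)$. This proves (5). □

The next theorem shows that this bound is optimal for each individual kernel.

**Theorem 2.** *There is $c>0$, depending only on $L$, with the following property. For every $K$, every $n$, every $\delta\in[3e^{-n},1/8]$ and every estimator $\hat f$, some $\rho$ satisfying Assumptions 2 and 3 has*
$$\mathrm{Prob}\{\mathcal R(f^*)-\mathcal R(\hat f)\ge c\,\sigma_{n,\delta}^2\}>\delta.$$

**Proof.** Write $\sigma=\sigma_{n,\delta}$ and $\tau=\sigma/100$.

*Step 1: the conditional densities.* By dilating a smooth density with a flat top, choose a density $q$ with $|q''|\le L/2$ that equals its maximum $a_0\le1/4$ on $[-2,2]$. Fix a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=0$, $|\psi|\le1$ and unique maximum $\psi(0)=1$. Choose $0<a\le a_0/2$ with $a\|\psi''\|_\infty\le L/2$. For $\|f\|_K\le1$, put
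$$P_f(y|x)=q(y)+a\tau^2\psi\big((y-f(x))/\tau\big).$$
Since $|f|\le1$, this density satisfies Assumption 2 and has unique mode $f(x)$. Moreover,
$$\mathcal R(f)-\mathcal R(\hat f)\ge a\tau^2\rho_{\mathcal X}(|\hat f-f|>\tau).\tag{6}$$
Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(P_f(\cdot|x)\|q)\le\tau^5$.

*Step 2: the case $\sigma>\sigma_n$.* Put all input mass at a point $x_0$ with $K(x_0,x_0)=1$, and take $f=\pm K_{x_0}$. The two conditional laws have relative entropy at most $8a^2\tau^5/a_0\le\tau^5$. By the Bretagnolle–Huber inequality [18, Theorem 2.2], under one of them $|\hat f(x_0)-f(x_0)|>\tau$ with probability at least
$$\tfrac14e^{-n\tau^5}\ge\tfrac14(\delta/3)^{1/10}>\delta.$$
The claim follows from (6). In the remaining steps, $\sigma=\sigma_n$ and $\Gamma=\Gamma(\sigma)$.

*Step 3: a large Gram determinant.* Let $D_N$ be the maximum of $\det(K(x_i,x_j))_{i,j\le N}$ over $\mathcal X^N$. Expansion in principal minors gives
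$$\det(I+\sigma^{-2}T_\nu)=1+\sum_{N\ge1}\frac{\sigma^{-2N}}{N!}\int\det(K(x_i,x_j))\,d\nu^{\otimes N}.$$
Since $\Gamma\ge\log2$, we get $\sum_{N\ge1}\sigma^{-2N}D_N/N!\ge e^\Gamma/2$. Hence, for some $N$, the $N$th term is at least $2^{-N-1}e^\Gamma$. For this $N$,
$$D_N\ge e^\Gamma\big(N\sigma^2/(4e)\big)^N.$$

Let $x^1,\dots,x^N$ attain $D_N$. Gram–Schmidt applied to $K_{x^1},\dots,K_{x^N}$ gives orthonormal functions $e_1,\dots,e_N$ with
$$e_l(x^k)=0\quad(l>k),\qquad d_k:=e_k(x^k)>0,\qquad \prod_kd_k^2=D_N.$$
Put $w_k=\max\{0,\log(d_k/(\tau\sqrt N))\}$ and $\Lambda=\sum_kw_k$. Then
$$\Lambda\ge\frac\Gamma2+\frac N2\log\frac{10^4}{4e}\ge\frac\Gamma2+3N.\tag{7}$$

*Step 4: the design and the prior.* Let $\rho_{\mathcal X}$ give mass $w_k/\Lambda$ to $x^k$. Draw $f=N^{-1/2}\sum_k\xi_ke_k$, with $\xi_k$ independent and uniform on $[-1,1]$. Then $\|f\|_K\le1$.

For a fixed function $g$, let $I_k(g)$ be the indicator of $|f(x^k)-g(x^k)|\le\tau$. It depends only on $\xi_1,\dots,\xi_k$. Given $\xi_1,\dots,\xi_{k-1}$, the value $f(x^k)$ is uniform on an interval of length $2d_k/\sqrt N$. So $I_k(g)=1$ has conditional probability at most $e^{-w_k}$, and
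$$\mathbb E\exp\sum_kw_kI_k(g)\le2^N.$$

Apply (3) with $Q$ the joint law of $(f,\mathbf z)$. Take $\pi$ to be the law under which $f$ has the same prior and $\mathbf z$ is drawn independently from $(\rho_{\mathcal X}\otimes q)^{\otimes n}$. Using (7) and $n\tau^5=10^{-10}\Gamma$, we obtain
$$\Lambda\,\mathbb E\,\rho_{\mathcal X}(|\hat f-f|\le\tau)=\mathbb E\sum_kw_kI_k(\hat f)\le n\tau^5+N\log2\le\Lambda/4.$$
By Markov's inequality, for some $f$ we have $\rho_{\mathcal X}(|\hat f-f|>\tau)\ge1/2$ with probability at least $1/2$. Now (6) proves the theorem with $c=a/20000$. □

It remains to evaluate $\sigma_n$ in examples. The Sobolev and Gaussian orders of information gain are known [8], and we include short derivations in our normalization.

**Corollary 1.** *For every kernel and every dimension,*
$$\Big(\frac{2\log n}{7n}\Big)^{2/5}\le\sigma_n^2\le n^{-2/7}.\tag{8}$$
*The linear kernel on the unit ball attains the lower order for fixed $p$ and the upper order for $p\ge n^{2/7}$. For a fixed kernel on $[0,1]^p$:*

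*(i) if $K\in\mathcal C^s$, then $\sigma_n^2\le Cn^{-2(p+s)/(7p+5s)}$;*

*(ii) if $\mathcal H_K$ is the Sobolev space $H^m$ with integer $m>p/2$, then $\sigma_n^2\asymp n^{-2m/(5m+p)}$;*

*(iii) if $K$ is Gaussian, then*
$$\sigma_n^2\asymp\Big(\frac{(\log n)^{p+1}}{n(\log\log n)^p}\Big)^{2/5}.$$

**Proof.** Inequality (8) follows from (2). For the linear kernel, concavity and a uniform design on an orthonormal basis give $\Gamma(\sigma)=p\log(1+1/(p\sigma^2))$. This implies both claims about that kernel.

Suppose that every $K_x$ is within squared distance $\varepsilon_N$ of one subspace of dimension at most $N$. Then the eigenvalues of every $T_\nu$ satisfy $\sum_{k>N}\mu_k\le\varepsilon_N$. If $\varepsilon_N\le CN^{-\alpha}$ with $\alpha>0$, it follows that $\mu_k\le Ck^{-1-\alpha}$ and $\Gamma(\sigma)\le C\sigma^{-2/(1+\alpha)}$.

Let $J$ be piecewise polynomial interpolation of sufficiently high fixed degree on cubes of side $h\asymp N^{-1/p}$. The squared distance from $K_x$ to the span of the kernel sections at the nodes is at most
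$$\big((I-J)\otimes(I-J)K\big)(x,x)=\sup_{\|f\|_K\le1}|f(x)-Jf(x)|^2.$$
The left side is $O(h^s)$ in case (i), and the right side is $O(h^{2m-p})$ in case (ii). Hence $\Gamma(\sigma)$ is $O(\sigma^{-2p/(p+s)})$ and $O(\sigma^{-p/m})$, respectively.

In case (ii), disjoint bumps interpolate any vector $v$ on a regular $N$-point grid with squared norm at most $CN^{2m/p-1}|v|^2$. The Gram matrix is therefore at least $cN^{1-2m/p}I$. Taking $N\asymp\sigma^{-p/m}$ gives $\Gamma(\sigma)\ge c\sigma^{-p/m}$.

In case (iii), write $K(x,x')=e^{-\kappa|x|^2}e^{-\kappa|x'|^2}\sum_k(2\kappa\langle x,x'\rangle)^k/k!$. Keeping the terms $k<r$ gives $\varepsilon_{r^p}\le C^r/r!$. In one dimension, these terms and Vandermonde's formula show that $r\ge2$ equally spaced points have Gram determinant at least $r^{-Cr^2}$. On the product grid the determinant is at least $r^{-Cr^{p+1}}$. Thus
$$r^p\big(2\log(1/\sigma)-Cr\log r\big)\le\Gamma(\sigma)\le r^p\log(1+\sigma^{-2})+\sigma^{-2}C^r/r!.$$
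Take $r$ to be a small multiple of $\log(1/\sigma)/\log\log(1/\sigma)$ on the left and a large multiple on the right. Since $\log(1/\sigma_n)\asymp\log n$ by (8), this proves (iii). □

The exponent in (i) exceeds that of [6] for all $s$ and $p$. Indeed, $\theta\ge p/(p+s)$, so
$$\zeta\le\frac25-\frac9{20}\,\frac p{p+s}<\frac25-\frac4{25}\,\frac p{p+s}\le\frac{2(p+s)}{7p+5s}.$$
Theorem 2 and (8) also show that the rate $n^{-2/5}$, stated for $\mathcal C^\infty$ kernels in Corollary 1 of [6], cannot hold uniformly over the model.

We turn to variable selection. The self-calibration condition of [6] requires $\mathcal R^\sigma(f^*)-\mathcal R^\sigma(f)\ge C\|f-f^*\|_K^2$ on a ball. It fails whenever $\mathcal H_K$ is infinite-dimensional and $f^*$ is interior to that ball. To see this, take $f=f^*+\varepsilon e_k$ with $(e_k)$ orthonormal. Then $e_k\to0$ pointwise, so the left side tends to zero while the right side stays constant. We use a quadratic peak condition instead, as is usual in mode estimation [15].

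**Assumption 4.** *There is $c_0>0$ such that $P(f^*(x)|x)-P(f^*(x)+t|x)\ge c_0\min\{t^2,1\}$ for all $x$ and $t$.*

**Theorem 3.** *Let Assumptions 1–4 hold, and suppose that $\partial_jf(x)=\langle f,\partial_jK_x\rangle_K$ with $\|\partial_jK_x\|_K\le\kappa$. Define*
$$\omega(t)=\max_j\sup\{\|\partial_jf\|_\rho^2:\|f\|_K\le1,\ \|f\|_\rho\le t\}.$$
*In (1), take $\sigma=\sigma_n$, $\lambda=2b\sigma_n^2$ and*
$$v_n\ge C_1\big(\omega(\sigma_n)+\sqrt{\log(2pn)/n}\big),$$
*where $C_1=C_1(\phi,L,c_0,\kappa)$ is sufficiently large. If $\min_{j\in\mathcal S^*}\|\partial_jf^*\|_\rho^2\ge8v_n$, then*
$$\mathrm{Prob}\{\hat{\mathcal S}\ne\mathcal S^*\}\le3n^{-2/7}+n^{-1}.$$

**Proof.** By (5) and Assumption 4, outside an event of probability $3e^{-n\sigma^5}\le3n^{-2/7}$,
$$\|f_{\mathbf z}\|_K\le R_0:=\sqrt{3+C_0/b},\qquad \|f_{\mathbf z}-f^*\|_\rho\le C\sigma.\tag{9}$$
Hence $\|\partial_j(f_{\mathbf z}-f^*)\|_\rho^2\le C\omega(\sigma_n)\le v_n/2$.

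As in [4,6], apply Hoeffding's inequality in the Hilbert–Schmidt norm to the operators $\partial_jK_{x_i}\otimes\partial_jK_{x_i}$. Outside a further event of probability $1/n$, for all $j$,
$$\big|\|\partial_jf_{\mathbf z}\|_n^2-\|\partial_jf_{\mathbf z}\|_\rho^2\big|\le C\sqrt{\log(2pn)/n}\le v_n/2.$$
Thus $\|\partial_jf_{\mathbf z}\|_n^2$ is at most $v_n$ for $j\notin\mathcal S^*$ and at least $4v_n$ for $j\in\mathcal S^*$. □

## 4. Selection Algorithm and Minimax Threshold

We now determine how weak a detectable variable can be.

**Assumption 5.** *$\mathcal X=[0,1]^p$ with $p$ fixed, and $\mathcal H_K=H^m$ with an equivalent norm, for an integer $m>1+p/2$. The unknown input density takes values in $[1/B,B]$.*

Write
$$r_n=n^{-2(m-1)/(5m+p)},\qquad \ell=\sqrt{\log n}.$$
The Sobolev interpolation inequality [19, Chapter 5] states that
$$\|\partial_jg\|_{L^2}\le C\|g\|_{L^2}^{1-1/m}\|g\|_{H^m}^{1/m}.\tag{10}$$
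It gives $\omega(t)\le Ct^{2-2/m}$. By Theorem 3 and Corollary 1(ii), RGVS is therefore consistent for squared gradient norms above $Cr_n$. The exponent of $r_n$ always exceeds $1/6$ and tends to $2/5$ as $m\to\infty$, compared with at most $1/8$ in [6].

Let $\mathcal P(v)$ consist of the laws that satisfy Assumptions 2–5 and have $\|\partial_jf^*\|_\rho^2\ge v$ for every $j\in\mathcal S^*$. Constants in this section may depend on $K,m,p,B,L,c_0$ and $\phi$.

**Theorem 4.** *(a) There are $c>0$ and a selector $\tilde{\mathcal S}$ such that*
$$\sup_{\rho\in\mathcal P(r_ne^{-c\ell})}\mathrm{Prob}\{\tilde{\mathcal S}\ne\mathcal S^*\}\to0.$$
*(b) There is $c_*(L)>0$ such that, if $c_0\le c_*(L)$, then for some $C<\infty$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde{\mathcal S}}\ \sup_{\rho\in\mathcal P(r_ne^{-C\ell})}\mathrm{Prob}\{\tilde{\mathcal S}\ne\mathcal S^*\}\ge\frac12.$$

Mean regression behaves differently. There, a variable can be detected at squared gradient norm $n^{-4(m-1)/(4m+p)}$ [20], which is polynomially below the squared error $n^{-2(m-1)/(2m+p)}$ of gradient estimation.

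Part (a) rests on a test for whether a conditional mode is close to zero.

**Lemma 3.** *Fix $a>0$ and $R\ge1$. Suppose that Assumptions 2, 4 and 5 hold with conditional mode $g$, where $\|g\|_K\le R$. There are $\gamma>0$ and a test based on $\lfloor n/2\rfloor$ observations such that, for*
$$\tau=n^{-m/(5m+p)}e^{-\gamma\ell},$$
*the test accepts if $\|g\|_{L^2}\le n^{-a}\tau$ and rejects if $\|g\|_{L^2}\ge\tau$, with probability tending to one uniformly.*

**Proof.** Set $A=\max\{1,BL,BR^2/c_0\}$, $\varepsilon=1/(10A)$ and $\alpha=1/(20A^2)$. Choose $\gamma$ so small that
$$\beta:=41\gamma^2/\alpha<\min\{a,\ p/(10m+2p)\}.$$
Let $k$ be the smallest even integer with $k\ge5\gamma\ell/\alpha$. All estimates below are for large $n$.

*Step 1: local statistics.* Partition $\mathcal X$ into $N=h^{-p}$ cubes $Q$ of side $h$, where $h^{-1}=\lceil(\ell/\tau)^{1/m}\rceil$. Write $\|g\|_Q^2=N\int_Qg^2dx$.

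Fix a finite $\varepsilon$-net $\mathcal W$ of the set of polynomials of degree less than $m$ and $L^2([0,1]^p)$ norm at most 2. For $w\in\mathcal W$, let $w_Q$ be its copy on $Q$ under the affine change of variables. We consider the $O(\log n)$ pairs $(t,w)$ with $w\in\mathcal W$ and $t=2^{i-1}\tau\le R$, $i\ge0$.

Divide the observations into $k$ blocks whose sizes are independent Poisson variables with mean $n'=n/(4k)$. The probability of needing more than $\lfloor n/2\rfloor$ observations tends to zero, so we may analyze an unlimited supply. For each pair $(t,w)$, define
$$\hat u_{Q,l}=\frac N{n't^2}\sum_{i\in\text{block }l,\ x_i\in Q}\big[G_{\varepsilon t}(y_i-tw_Q(x_i))-G_{\varepsilon t}(y_i)\big].$$
These variables are independent over $(Q,l)$ and identically distributed in $l$.

Their variances and their individual summands are bounded by $CV_t$, where $V_t=N/(n't^5)$. Since $p<2m$,
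$$V_t\log n\le C\ell^5e^{(5+p/m)\gamma\ell}(\tau/t)^5\le e^{7\gamma\ell}(\tau/t)^5.\tag{11}$$

Let $u_Q=\mathbb E\hat u_{Q,l}$. Smoothing changes each density value by at most $L\varepsilon^2t^2/2$. Also $0\le P(g(x)|x)-P(y|x)\le L(y-g(x))^2/2$. Together with Assumption 4, these bounds give
$$A^{-1}\|g\|_Q^2-A\|g-tw_Q\|_Q^2-A\varepsilon^2t^2\le t^2u_Q\le A\|g\|_Q^2+A\varepsilon^2t^2.$$
Call $Q$ *quiet* if $\|g\|_Q\le\varepsilon t$. Call it *matched* if $t\le\|g\|_Q\le2t$ and $\|g-tw_Q\|_Q\le3\varepsilon t$. Then
$$-5A\le u_Q\le0.02/A\ \ \text{(quiet)},\qquad 0.9/A\le u_Q\le5A\ \ \text{(matched)}.\tag{12}$$

*Step 2: counting cubes.* Put $\pi_t=(\tau/(t\log n))^2\le1$. Under the null hypothesis, Markov's inequality shows that the fraction of cubes that are not quiet is at most $n^{-a}\pi_t$.

Under the alternative, let $g_Q$ be the $L^2(Q)$ projection of $g$ onto polynomials of degree less than $m$. The Bramble–Hilbert inequality gives
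$$N^{-1}\sum_Q\|g-g_Q\|_Q^2\le Ch^{2m}=o(\tau^2).$$
Hence cubes with $\|g-g_Q\|_Q>\varepsilon\|g\|_Q$ contribute $o(\tau^2)$ to $\|g\|_{L^2}^2$. Cubes with $\|g\|_Q<\tau/2$ contribute at most $\tau^2/4$.

Every other cube is matched for some pair: choose $t\le\|g\|_Q<2t$ and approximate $g_Q/t$ from the net. These cubes contribute at least $\tau^2/2$ in total, and each contributes at most $4t^2/N$. There are $O(\log n)$ pairs, so for some pair the fraction of matched cubes is at least $\pi_t$.

*Step 3: levels $t\ge\tau e^{2\gamma\ell}$.* Reject if, for some such pair, at least a fraction $\pi_t$ of the cubes have $\hat u_{Q,1}\ge0.5/A$.

By (11), $V_t\log n\to0$ uniformly at these levels. Bernstein's inequality for Poisson sums and a union bound show that, with probability tending to one, $|\hat u_{Q,1}-u_Q|\le0.1/A$ for all these pairs and all cubes. By (12) and Step 2, this rule does not reject under the null hypothesis. It rejects under the alternative if the pair found in Step 2 is at one of these levels.

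*Step 4: levels $t<\tau e^{2\gamma\ell}$.* Let $\xi_{Q,l}$ be $(5A+\hat u_{Q,l})/(5A+0.5/A)$, clipped to $[-e^{8\gamma\ell},e^{8\gamma\ell}]$. Reject if, for some such pair,
$$U:=\frac1N\sum_Q\prod_{l=1}^k\xi_{Q,l}\ge1.$$

On quiet and matched cubes, the unclipped variable has second moment at most $Ce^{7\gamma\ell}$. Clipping therefore changes its mean by at most $Ce^{-\gamma\ell}$. By (12), $|\mathbb E\xi_{Q,l}|\le e^{-\alpha}$ on quiet cubes and $\mathbb E\xi_{Q,l}\ge e^\alpha$ on matched cubes.

On every cube, the product has absolute value at most $e^{8\gamma\ell k}\le n^\beta$. Its mean $(\mathbb E\xi_{Q,1})^k$ is nonnegative because $k$ is even. Under the null hypothesis,
$$\mathbb EU\le e^{-\alpha k}+n^{\beta-a}\to0.$$
Under the alternative, if the pair found in Step 2 is at one of these levels, then
$$\mathbb EU\ge\pi_te^{\alpha k}\ge e^{\gamma\ell}/\log^2n\to\infty.$$
Finally, $\operatorname{Var}U\le n^{2\beta}/N$, which is polynomially small because $N\ge n^{p/(5m+p)}$. Chebyshev's inequality and a union bound over the pairs finish the proof. □

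For the selector, let $\tilde\sigma=n^{-m/(5m+p-1/2)}$, and define $a>0$ by $\tilde\sigma=n^{-2a}n^{-m/(5m+p)}$. Take $R=1+R_0$, with $R_0$ from (9).

> **Algorithm 1: Variable selection by residual testing.** For each $j=1,\dots,p$:
>
> 1. On the first half of the sample, compute the estimator $\tilde f_j$ in (1) over $\mathcal H_j=\{f\in\mathcal H_K:\partial_jf=0\}$, with $\sigma=\tilde\sigma$ and $\lambda=2b\tilde\sigma^2$. Replace it by zero if $\|\tilde f_j\|_K>R_0$.
> 2. On the second half, apply the test of Lemma 3 to the pairs $(x_i,y_i-\tilde f_j(x_i))$.
> 3. Include $j$ in $\tilde{\mathcal S}$ if the test rejects.

**Proof of Theorem 4(a).** Given the first half of the sample, the residuals satisfy the hypotheses of Lemma 3 with $g=f^*-\tilde f_j$.

Suppose that $j\notin\mathcal S^*$, so that $f^*\in\mathcal H_j$. This space is a Sobolev space in $p-1$ variables. By the proof of Corollary 1, its information gain is $O(\sigma^{-(p-1)/m})$, or $O(\log(1/\sigma))$ if $p=1$. At $\sigma=\tilde\sigma$, this is $o(n\tilde\sigma^5)$. The proofs of (5) and (9) apply unchanged to its kernel, whose diagonal is at most one. Hence $\|g\|_{L^2}\le C\tilde\sigma\le n^{-a}\tau$ with probability tending to one.

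Suppose that $j\in\mathcal S^*$, and take $c=\gamma/2$. Then $\|\partial_jg\|_\rho^2=\|\partial_jf^*\|_\rho^2\ge r_ne^{-\gamma\ell/2}$. If $\|g\|_{L^2}<\tau$, then (10) and $m\ge2$ would give $\|\partial_jg\|_\rho^2\le Cr_ne^{-\gamma\ell}$. This is impossible for large $n$, so $\|g\|_{L^2}\ge\tau$.

Lemma 3 and a union bound over $j$ prove the claim. □

**Proof of Theorem 4(b).** We use the uniform design and construct two nearly indistinguishable mixtures. No variable is active under the first, and with high probability all variables are active under the second.

*Step 1: a family of densities whose mode jumps.* Choose $\psi\in\mathcal C_c^\infty(0,3)$ with $\int\psi=0$, $\psi(1)=2$ and $\psi(t)\le2t$ for $t>0$. For example, multiply $2t$ by a cutoff around 1 and subtract a bump in $(2,3)$. Then
$$\psi(t)-t^2\le1-\tfrac12(t-1)^2\qquad(t\in\mathbb R),\tag{13}$$
with equality at $t=1$. Fix $u_0\in(0,1)$ with $u_0|\psi(t)|\le t^2/2$ for all $t$.

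Take a smooth, even, compactly supported density that is nonincreasing on $[0,\infty)$ and is a strictly concave parabola near zero. Sufficient dilation gives a density $q$ and a constant $a_1=a_1(L)>0$ with
$$q(y)=q(0)-a_1y^2\ \ (|y|\le3),\qquad \|q''\|_\infty+a_1\|\psi''\|_\infty\le L,\qquad a_1\|\psi\|_\infty\le q(3).$$
For $u,w\in[0,1]$, define
$$P_{u,w}(y)=q(y)+ua_1w^2\psi(y/w),\qquad P_{u,0}=q.$$
These densities satisfy Assumption 2. For $u\le u_0$ the mode is 0, and for $u=1$ it is $w$, by (13). In both cases, the drop from the mode is at least $a_1/2$ times the squared distance on $[-3,3]$, and at least $9a_1$ outside. Thus Assumption 4 holds whenever $c_0\le c_*(L):=a_1/2$.

*Step 2: matching moments.* Let $k=\lceil\ell\rceil$ and $t_i=iu_0/k$ for $0\le i\le k$. Lagrange interpolation gives coefficients $l_i$ such that $F(1)=\sum_il_iF(t_i)$ for every polynomial $F$ of degree at most $k$. They satisfy
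$$\sum_il_i=1,\qquad \sum_i|l_i|\le\sum_i\frac{(k/u_0)^k}{i!(k-i)!}\le(2e/u_0)^k.$$
With $W=\sum_il_i^+$, the probability measures
$$\mu_0=\frac1W\sum_il_i^+\delta_{t_i},\qquad \mu_1=\frac1W\Big(\delta_1+\sum_il_i^-\delta_{t_i}\Big)$$
have the same moments up to order $k$.

*Step 3: the mixtures.* Partition $\mathcal X$ into $N=h^{-p}$ cubes with $h^{-1}=\lceil n^{1/(5m+p)}e^\ell\rceil$. Fix a nonzero $\varphi\in\mathcal C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$. On the cube $Q$ with lower corner $x_Q$, put
$$w(x)=h^m\varphi((x-x_Q)/h),\qquad P(\cdot|x)=P_{u_Q,w(x)}.$$
Draw the $u_Q$ independently, either all from $\mu_0$ or all from $\mu_1$. The mode is $f^*=\sum_{Q:u_Q=1}w\mathbf 1_Q$. After multiplying $\varphi$ by a small constant, we always have $\|f^*\|_K\le1$.

Under $\mu_0$, $\mathcal S^*=\emptyset$. Under $\mu_1$, the number of cubes with $u_Q=1$ is binomial with mean $N/W\to\infty$. Hence, with probability tending to one,
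$$\|\partial_jf^*\|_\rho^2\ge ch^{2m-2}/W\ge r_ne^{-C\ell}\qquad\text{for all }j.$$

*Step 4: indistinguishability.* With probability tending to one, every cube contains at most $2nh^p$ inputs. Condition on such inputs. Within a cube, the likelihood ratio relative to independent outputs with density $q$ is $\prod_i(1+u_Qs_i)$, where
$$s_i=a_1w(x_i)^2\psi(y_i/w(x_i))/q(y_i)$$
and $s_i=0$ if $w(x_i)=0$. Under $q$, the $s_i$ are independent and centered, and
$$\sum_i\mathbb Es_i^2\le Cnh^{5m+p}\le e^{-4\ell}.$$

Expand the product and average over $u_Q$. Terms of degree at most $k$ agree under $\mu_0$ and $\mu_1$. The remaining monomials are orthogonal, and their coefficients differ by at most one. The squared $L^2$ distance between the two likelihood ratios is therefore at most
$$\sum_{l>k}\frac{e^{-4\ell l}}{l!}\le e^{-4\ell k}\le n^{-4}.$$

Given the inputs, the cubes are independent under both mixtures. The total variation distance between the mixtures is thus at most $Nn^{-2}+o(1)\to0$. For any selector, the two mixture error probabilities sum to at least $1-o(1)$. By Step 3, both priors give $\mathcal P(r_ne^{-C\ell})$ mass tending to one, which proves the claim. □

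## 5. Conclusions

The equation $n\sigma^5=\Gamma(\sigma)$ determines both the optimal bandwidth and the minimax excess risk of modal regression for every Mercer kernel. The regularized estimator of [6] attains this risk. In Sobolev spaces, thresholding its gradient also attains the optimal polynomial exponent for variable selection, and Algorithm 1 gains the remaining factor $\exp(-\Theta(\sqrt{\log n}))$.

As in [6], the guarantees concern a global maximizer of (1). The lower bound in Theorem 2 is a worst case over input distributions, and the one in Theorem 4 uses input-dependent noise and a small peak constant. The constant multiplying $\sqrt{\log n}$ is not determined here.
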